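# SHARP NECESSARY CONDITIONS FOR VECTOR OPTIMIZATION WITH NONCOMPACT SECOND-ORDER QUOTIENTS

Claude

*Autonomous unpublished manuscript*

We prove a second-order Fritz John rule for strictly differentiable vector problems in normed spaces. It applies to every bounded sequence of second-order difference quotients, convergent or not. The cones have interior points, or else the decision space is complete and a dual estimate holds. The rule contains a correction term, and for weakly compact sets of quotients and nonzero directions we prove its converse. We also determine when weak limits may replace norm limits in a theorem of Dvorská and Pastor.

*Keywords:* vector optimization, strict differentiability, ℓ-stable function, weak second-order derivative, approximate multiplier

*Classification:* 49K27, 49J52, 90C29, 90C48

## 1. INTRODUCTION

Second-order conditions for nonsmooth problems are usually stated for limits of second-order difference quotients. In infinite dimension such limits may fail to exist even for $C^{1,1}$ data, and the conditions then say nothing. This paper is about what remains true in that situation.

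Let $X,Y,Z$ be real normed spaces, and let $C\subset Y$, $K\subset Z$ be closed convex cones, with $C$ pointed and $C\ne\{0\}$. For $f\colon X\to Y$ and $g\colon X\to Z$ we study the problem

$$\min f(x),\qquad\text{subject to } g(x)\in-K. \tag{1}$$

A feasible point $x_0$ is *locally efficient* if no feasible $x$ near $x_0$ satisfies $f(x)-f(x_0)\in-C\setminus\{0\}$. If $\operatorname{int}C\neq\emptyset$, putting $-\operatorname{int}C$ in place of $-C\setminus\{0\}$ defines *local weak efficiency*. We write

$$W=Y\times Z,\quad P=C\times K,\quad F=(f-f(x_0),g),\quad a=F(x_0),\quad A=F'(x_0).$$

The positive dual cone of $P$ is $P^*$, closed balls are denoted by $B(x,\rho)$, and $B_X=B(0,1)$. We also put $K(g(x_0))=\{s(z+g(x_0)):s\ge0,\ z\in K\}$.

The map $F$ is *strictly differentiable* at $x_0$ if the Lipschitz constant of $F-A$ on $B(x_0,s)$ tends to $0$ as $s\downarrow0$. It is *ℓ-stable* at $x_0$ if the derivatives
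$$F^\ell(x;h)(\xi)=\liminf_{t\downarrow0}\langle\xi,F(x+th)-F(x)\rangle/t$$
satisfy $|F^\ell(x;h)(\xi)-F^\ell(x_0;h)(\xi)|\le L\|x-x_0\|$ for some $L$, all $x$ near $x_0$ and all unit vectors $h\in X$, $\xi\in W^*$. A continuous ℓ-stable map into a Banach space is strictly differentiable [3, Theorem 3.1].

For $t_k\downarrow0$ and $u_k\to u$ consider the quotients

$$y_k=\frac{F(x_0+t_ku_k)-a-t_kAu}{t_k^2/2}. \tag{2}$$

Their norm limits form the second-order Hadamard derivative $D_2F(x_0;u)$. Our starting point is the following result.

**Theorem 1.1.** (Dvorská and Pastor [3, Theorem 3.5]) Let $Y,Z$ be Banach spaces and let $C,K$ be pointed with nonempty interiors. Let $f,g$ be continuous near a local weakly efficient point $x_0$ and ℓ-stable at it. Then $\lambda\circ A=0$ for some $\lambda\in P^*\setminus\{0\}$. If $Au\in-(P\setminus\operatorname{int}P)$ and $y\in D_2F(x_0;u)$, such a $\lambda$ can be chosen with $\langle\lambda,y\rangle\ge0$.

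Two questions are left open in [3]: whether strict differentiability suffices, and whether $K^*$ can be replaced by $K(g(x_0))^*$.

Related rules, containing the curvature term of Kawasaki [8] and Cominetti [2], were obtained by Gutiérrez, Jiménez and Novo [6] in finite dimension, and by Khanh and Tuan [9] and Tuan [13] in infinite dimension. They use norm limits of quotients or compactness of second-order approximations. Gfrerer [5] needs no compactness. He assumes a remainder estimate of ℓ-stable type and obtains conditions, best possible in a variational sense, through a signed distance function whose dual form involves approximate multipliers. Other approaches use compound tangent sets [10], epiderivatives [7], or curvature along weak$^*$ convergent directions in the decision space [1].

We keep exact multipliers, assume strict differentiability only, and admit all weak$^*$ cluster points of bounded quotients (Theorem 3.2). The resulting inequality has one additional term. For weakly compact sets of quotients and $u\neq0$, every vector that satisfies the inequality does occur at an efficient point of some problem with the same $a$ and $A$ (Theorem 4.2). Hence the inequality cannot be improved in terms of these data. Theorem 4.3 characterizes the first-order data for which Theorem 1.1 holds with weak limits. Affirmative answers to both questions of [3] follow as a special case (Corollary 3.3).

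## 2. WEAK DERIVATIVES AND THE CORRECTION TERM

Let $M\subset W$ be nonempty and bounded. We define $D_2^MF(x_0;u)$ as the set of all $y\in W^{**}$ that are weak$^*$ cluster points of a sequence (2) satisfying
$$\operatorname{dist}(y_k,p+M)\to0\quad\text{for some }p\in W.$$
The set $M$ records how far the quotients may be from converging. For $M=\{0\}$ we recover $D_2F(x_0;u)$. Every bounded sequence (2) is covered by a sufficiently large ball $M$. In particular, for the data of Theorem 1.1 the set $D_2^MF(x_0;u)$ is nonempty for such a ball, by [3, Lemma 3.3].

The weak limits in $W$ of sequences (2) form the set $D_2^wF(x_0;u)$. Each of them lies in $D_2^MF(x_0;u)$ for the weakly compact set $M=\{y,y_1,y_2,\dots\}$.

The set of *multipliers* is
$$\Lambda=\{\lambda\in P^*\setminus\{0\}:\ \lambda\circ A=0,\ \langle\lambda,a\rangle=0\}.$$
Since $K(g(x_0))^*=\{k^*\in K^*:\langle k^*,g(x_0)\rangle=0\}$, it consists of the nonzero pairs $(c^*,k^*)\in C^*\times K(g(x_0))^*$ with $c^*\circ f'(x_0)+k^*\circ g'(x_0)=0$.

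From now on we assume that there are a finite set $E\subset W$ and a constant $c_0$ such that

$$\|\mu\|\le c_0\Big(\|\mu\circ A\|+\max_{e\in E}|\langle\mu,e\rangle|\Big)\qquad\forall\mu\in P^*. \tag{3}$$

*This is automatic if $C$ and $K$ have interior points*, because $B(e,\delta)\subset P$ gives $\delta\|\mu\|\le\langle\mu,e\rangle$. It is also automatic if $\dim W<\infty$.

It holds as well if $\operatorname{int}C\ne\emptyset$, the spaces $X,Z$ are complete, and $g'(x_0)X+K(g(x_0))=Z$. Indeed, Robinson's open mapping theorem [11] then gives $\delta B_Z\subset g(x_0)+g'(x_0)B_X+K$ for some $\delta>0$. Therefore $\delta\|k^*\|\le|\langle k^*,g(x_0)\rangle|+\|k^*\circ g'(x_0)\|$ on $K^*$, while $\|c^*\|$ is estimated by an interior point of $C$.

An *approximate multiplier sequence* is a bounded sequence $\mu_k\in P^*$ with $\|\mu_k\circ A\|\to0$ and $\langle\mu_k,a\rangle\to0$. By (3),

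$$\text{if }\inf_k\|\mu_k\|>0,\text{ every weak}^*\text{ cluster point of such a sequence belongs to }\Lambda. \tag{4}$$

For $\lambda\in\Lambda$, a finite set $G\subset W$ and $\varepsilon>0$, let
$$V(\lambda;G,\varepsilon)=\{\mu\in P^*:\ \|\mu\circ A\|\le\varepsilon,\ \ |\langle\mu-\lambda,v\rangle|\le\varepsilon\ \ \forall v\in G\}.$$
By (3), these sets are uniformly bounded for $G\supset E$ and $\varepsilon\le1$. Put
$$\sigma_M(\mu)=\sup_{m\in M}\langle\mu,m\rangle,\qquad b(\mu,t)=\frac{\langle\mu,a+tAu\rangle}{t^2/2},$$
and define

$$r_M(\lambda)=\inf_{G,\varepsilon}\ \sup_{\mu\in V(\lambda;G,\varepsilon)}\sigma_M(\mu-\lambda),$$

$$\omega_M(\lambda;u)=\inf_{G,\varepsilon}\ \sup_{\mu\in V(\lambda;G,\varepsilon),\ 0<t\le\varepsilon}\big[\sigma_M(\mu-\lambda)+b(\mu,t)\big].$$

These quantities depend on $F$ only through $a$ and $A$. We have $0\le r_M(\lambda)<\infty$ and $r_{\nu M}=\nu r_M$ for $\nu\ge0$. For $M=B_W$, the number $r_M(\lambda)$ measures how far in norm an approximate multiplier can be from $\lambda$ while being weak$^*$ close to it. This is the idea behind the Szlenk index [12].

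Let $T^2(u)$ be the second-order tangent set
$$T^2(u)=\{d\in W:\ \operatorname{dist}(a+tAu+\tfrac12t^2d,-P)=o(t^2)\text{ as }t\downarrow0\}.$$
We call $u$ *radial* if $Au\in-(C\times K(g(x_0)))$. All directions considered in Theorem 1.1 are radial.

**Lemma 2.1.** For $\lambda\in\Lambda$ and $u\in X$ we have $\omega_M(\lambda;u)\ge r_M(\lambda)$, and
$$\omega_M(\lambda;u)\le r_M(\lambda)-\langle\lambda,d\rangle\qquad\forall d\in T^2(u).$$
If $u$ is radial, then $\omega_M(\lambda;u)=r_M(\lambda)$.

*Proof.* Fix $G$ and $\varepsilon$, and let $0<\delta\le\varepsilon$. Every $\mu\in V(\lambda;G\cup\{a+\varepsilon Au\},\delta)$ belongs to $V(\lambda;G,\varepsilon)$ and satisfies $|b(\mu,\varepsilon)|\le2\delta/\varepsilon^2$. So the supremum in the definition of $\omega_M$ is at least $r_M(\lambda)-2\delta/\varepsilon^2$. Letting $\delta\downarrow0$ proves the first inequality.

For $\mu\in P^*$ we have
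$$b(\mu,t)\le-\langle\mu,d\rangle+2t^{-2}\|\mu\|\operatorname{dist}(a+tAu+\tfrac12t^2d,-P).$$
Taking $G\supset E\cup\{d\}$ and letting $\varepsilon\downarrow0$ gives the second inequality.

If $u$ is radial, then $a+tAu\in-P$ for small $t>0$, so $0\in T^2(u)$. □

## 3. NECESSARY CONDITIONS

We work under either of the following hypotheses.

**(A)** The cones $C,K$ have interior points and $x_0$ is locally weakly efficient.

**(B)** The space $X$ is complete, (3) holds, and either $x_0$ is locally efficient, or $\operatorname{int}C\ne\emptyset$ and $x_0$ is locally weakly efficient.

Let $U$ be a neighbourhood of $x_0$ on which the efficiency property holds. The first lemma is a dual form of the Lyusternik–Graves–Robinson argument. Estimates of this kind underlie [5].

**Lemma 3.1.** Assume (A) or (B). Let $\rho,\kappa>0$ and $B(x,\rho)\subset U$, and let $F-A$ be $\kappa$-Lipschitz on $B(x,\rho)$. Then some $\mu\in P^*$ with $\|\mu\|=1$ satisfies
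$$\langle\mu,F(x)\rangle\ge\rho\|\mu\circ A\|-8\kappa\rho.$$

*Proof.* Suppose that there is no such $\mu$. Then

$$F(x)+8\kappa\rho B_W\subset\operatorname{cl}(-P-\rho AB_X), \tag{5}$$

since a unit functional separating a point of the left-hand set from the right-hand set would lie in $P^*$ and satisfy the required inequality.

Choose $h\in W$ with $\|h\|\le\kappa\rho$ as follows. Under (A), take $h\in\operatorname{int}P$. Under (B), take $h=(c,0)$, with $c\in C\setminus\{0\}$ in the efficient case and $c\in\operatorname{int}C$ in the weakly efficient case. Put $R(w)=F(x+w)-F(x)-Aw$. On $\rho B_X$ this map is $\kappa$-Lipschitz and $\|R(w)\|\le\kappa\rho$.

Let $(w,q)\in\rho B_X\times(-P)$ have a nonzero residual $\Delta=F(x+w)+h-q$. Set
$$v=6\kappa\rho\,\frac{\Delta}{\|\Delta\|},\qquad\theta=\frac{\|\Delta\|}{\|\Delta\|+6\kappa\rho},$$
so that $(1-\theta)\Delta=\theta v$. By (5) there is $(w',q')\in\rho B_X\times(-P)$ such that
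$$\Delta'=F(x)+R(w)+h+v+Aw'-q'\quad\text{satisfies}\quad\|\Delta'\|\le\kappa\rho.$$
The pair $(w^+,q^+)=(1-\theta)(w,q)+\theta(w',q')$ lies in $\rho B_X\times(-P)$, and its residual is
$$F(x+w^+)+h-q^+=R(w^+)-R(w)+\theta\Delta'.$$
This has norm at most $3\kappa\rho\theta\le\|\Delta\|/2$. Moreover, $\|w^+-w\|\le2\rho\theta\le\|\Delta\|/(3\kappa)$.

Iterate from $(0,0)$, keeping the pair fixed if its residual vanishes. We obtain pairs $(w_n,q_n)$ with residuals $\Delta_n\to0$, and $(w_n)$ is a Cauchy sequence.

Under (A), $F(x+w_n)=q_n-(h-\Delta_n)\in-\operatorname{int}P$ for large $n$, which contradicts weak efficiency. Under (B), $w_n\to w\in\rho B_X$ and $F(x+w)+h\in-P$. Then $x+w$ is feasible and $f(x+w)-f(x_0)\in-c-C$, again a contradiction. □

**Theorem 3.2.** Let $f,g$ be strictly differentiable at $x_0$, and assume (A) or (B). Then

(i) $\Lambda\ne\emptyset$;

(ii) for every $u\in X$, every nonempty bounded $M\subset W$ and every $y\in D_2^MF(x_0;u)$ there is $\lambda\in\Lambda$ such that

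$$\langle y,\lambda\rangle+\omega_M(\lambda;u)\ge0. \tag{6}$$

In particular, this $\lambda$ satisfies

$$\langle y,\lambda\rangle+r_M(\lambda)\ge\langle\lambda,d\rangle\qquad\forall d\in T^2(u), \tag{7}$$

and $\langle y,\lambda\rangle+r_M(\lambda)\ge0$ if $u$ is radial.

*Proof.* (i) Apply Lemma 3.1 at $x=x_0$ with radii $\rho_k\downarrow0$ and Lipschitz constants $\kappa_k\downarrow0$. The resulting unit functionals $\mu_k\in P^*$ satisfy $\langle\mu_k,a\rangle\le0$. Hence $\|\mu_k\circ A\|\le8\kappa_k$ and $|\langle\mu_k,a\rangle|\le8\kappa_k\rho_k$. Now use (4) and the Banach–Alaoglu theorem.

(ii) Let $t_k,u_k,y_k,p$ be associated with $y$. Then $y_k=p+m_k+o(1)$ with $m_k\in M$. Put $x_k=x_0+t_ku_k$ and $\gamma_k=t_k^2/2$.

For large $k$, choose $\kappa_k\ge t_k$ with $\kappa_k\to0$ such that $F-A$ is $\kappa_k$-Lipschitz on $B(x_k,t_k)\subset U$. The radius $\rho_k=\gamma_k\kappa_k^{-1/2}$ is at most $t_k$ for large $k$. We have $F(x_k)=a+t_kAu+\gamma_ky_k$, so Lemma 3.1 provides unit functionals $\mu_k\in P^*$ with

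$$b_k+\langle\mu_k,y_k\rangle\ge\kappa_k^{-1/2}\|\mu_k\circ A\|-8\kappa_k^{1/2},\qquad b_k:=b(\mu_k,t_k). \tag{8}$$

Suppose first that $b_k\to+\infty$ along a subsequence. Take any $\lambda\in\Lambda$ and put $\mu_k'=\lambda+b_k^{-1/2}\mu_k\in P^*$. Along that subsequence $\mu_k'\to\lambda$ in norm and $b(\mu'_k,t_k)=b_k^{1/2}\to+\infty$. Thus $\omega_M(\lambda;u)=+\infty$ and (6) holds.

Otherwise $(b_k)$ is bounded above. As $(y_k)$ is bounded, (8) shows that $(b_k)$ is bounded and that $\|\mu_k\circ A\|\to0$. Also
$$\langle\mu_k,a\rangle=\gamma_kb_k-t_k\langle\mu_k,Au\rangle\to0.$$
Choose a free ultrafilter $\mathcal U$ on $\mathbb N$ along which $y_k\to y$ weak$^*$, and let $\lambda$ be the weak$^*$ limit of $\mu_k$ along $\mathcal U$. By (4), $\lambda\in\Lambda$. We have
$$\langle\mu_k,y_k\rangle\le\langle\lambda,y_k\rangle+\langle\mu_k-\lambda,p\rangle+\sigma_M(\mu_k-\lambda)+o(1),$$
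so (8) yields
$$0\le\langle y,\lambda\rangle+\lim_{\mathcal U}\big[\sigma_M(\mu_k-\lambda)+b_k\big].$$
For every $G$ and $\varepsilon$, the set of $k$ with $\mu_k\in V(\lambda;G,\varepsilon)$ and $t_k\le\varepsilon$ belongs to $\mathcal U$. The last limit is therefore at most $\omega_M(\lambda;u)$, which proves (6).

The remaining assertions follow from Lemma 2.1. □

Taking $M=\{0\}$ answers both questions of [3].

**Corollary 3.3.** Let $f,g$ be strictly differentiable at $x_0$, and assume (A) or (B). If $(f,g)'(x_0)u\in-(C\times K(g(x_0)))$ and $(y_0,z_0)\in D_2(f,g)(x_0;u)$, then there is a nonzero pair $(c^*,k^*)\in C^*\times K(g(x_0))^*$ with
$$c^*\circ f'(x_0)+k^*\circ g'(x_0)=0,\qquad\langle c^*,y_0\rangle+\langle k^*,z_0\rangle\ge0.$$

## 4. SHARPNESS

In this section we fix the spaces, the cones, the point $x_0$, a vector $a\in\{0\}\times(-K)$ and a bounded linear operator $A\colon X\to W$ satisfying (3). A *problem with data* $(a,A)$ is a map $F=(f,g)$ that is strictly differentiable at $x_0$, with $F(x_0)=a$ and $F'(x_0)=A$.

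**Lemma 4.1.** Let $\lambda\in\Lambda$ and $u\in X$. Let $M\subset W$ be nonempty and bounded, and let $G_0\subset W$ be finite. There are an approximate multiplier sequence $(\mu_k)$, points $m_k\in M$ and numbers $t_k$ with $0<t_{k+1}\le t_k/2$ such that

$$\langle\mu_k-\lambda,v\rangle\to0\qquad\forall v\in\overline{\operatorname{span}}\,(G_0\cup\{m_1,m_2,\dots\}), \tag{9}$$

and such that either one of the following properties, chosen in advance, holds:

(a) $\liminf_k\,[\langle\mu_k-\lambda,m_k\rangle+b(\mu_k,t_k)]\ge\omega_M(\lambda;u)$;

(b) $\liminf_k\,\langle\mu_k-\lambda,m_k\rangle\ge r_M(\lambda)$, $\ b(\mu_k,t_k)\to0$ and $\|\mu_k\circ A\|=o(t_k)$.

*Proof.* We proceed by induction, with $t_0=1$ and $G_k=E\cup G_0\cup\{a,m_1,\dots,m_{k-1}\}$.

For (a), choose $\mu_k\in V(\lambda;G_k,t_{k-1}/2)$, $t_k\in(0,t_{k-1}/2]$ and $m_k\in M$ so that the bracket is at least $\min\{\omega_M(\lambda;u),k\}-1/k$.

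For (b), put $t_k=2^{-k}$ and choose $\mu_k\in V(\lambda;G_k,t_k^3)$ and $m_k\in M$ with $\langle\mu_k-\lambda,m_k\rangle\ge r_M(\lambda)-1/k$. Then $|b(\mu_k,t_k)|\le2t_k+2t_k^2\|u\|$.

In both cases $(\mu_k)$ is bounded by (3). Hence the convergence in (9) passes from the generating vectors to their closed span. □

**Theorem 4.2.** Let $u\neq0$, let $M\subset W$ be nonempty and weakly compact, and let $y\in W$. Suppose that $\langle\lambda,y\rangle+\omega_M(\lambda;u)\ge0$ for some $\lambda\in\Lambda$. Then there is a problem $F$ with data $(a,A)$, Lipschitz on bounded sets, such that
$$F(x)\notin-P\quad\forall x\ne x_0,\qquad y\in D_2^MF(x_0;u)\cap D_2^wF(x_0;u).$$
In particular, $x_0$ is efficient. If $\langle\lambda,y\rangle+r_M(\lambda)\ge0$, which follows from the assumption when $u$ is radial, then $F$ can be chosen ℓ-stable at $x_0$.

*Proof.* Let $x_0=0$ and fix $e\in W$ with $\langle\lambda,e\rangle=1$. Apply Lemma 4.1 with $G_0=\{e,y\}$. We use (a) for the first assertion and (b) for the assertion about ℓ-stability.

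*Choice of parameters.* By the Eberlein–Šmulian theorem we may pass to a subsequence along which $m_k$ converges weakly to some $m$. This vector lies in the closed span in (9). Put $\bar y_k=y-m+m_k$, $\gamma_k=t_k^2/2$ and $b_k=b(\mu_k,t_k)$. Since
$$\langle\mu_k,\bar y_k\rangle=\langle\lambda,\bar y_k\rangle+\langle\mu_k-\lambda,y-m\rangle+\langle\mu_k-\lambda,m_k\rangle,$$
in both cases we get

$$\liminf_k\,[b_k+\langle\mu_k,\bar y_k\rangle]\ge0. \tag{10}$$

In particular, $(b_k)$ is bounded below. Define
$$\rho_k=\gamma_k(\|\mu_k\circ A\|+t_k)^{-1/2}\ \text{ in case (a)},\qquad\rho_k=t_k\|u\|/4\ \text{ in case (b)}.$$
In both cases
$$\gamma_k/\rho_k\to0,\qquad\varepsilon_k:=\rho_k\|\mu_k\circ A\|/\gamma_k\to0.$$
After discarding finitely many indices we also have $\rho_k\le t_k\|u\|/4$ and $\langle\mu_k,e\rangle\ge1/2$. By (10) we can choose positive numbers $\eta_k\to0$ and $L>0$ such that, with $y_k=\bar y_k+\eta_ke$,

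$$b_k+\langle\mu_k,y_k\rangle>\varepsilon_k,\qquad b_k+L\|u\|^2/2>\varepsilon_k\qquad\forall k. \tag{11}$$

*Construction.* Points of $B_k=B(t_ku,\rho_k)$ have norm between $\frac34t_k\|u\|$ and $\frac54t_k\|u\|$. So these balls are pairwise disjoint and do not contain $0$. Put
$$\varphi_k(x)=\max\{0,\,1-\|x-t_ku\|/\rho_k\},\qquad\psi_k(x)=\varphi_k(x)\big(\gamma_ky_k-L\|x\|^2e\big),$$
$$F(x)=a+Ax+L\|x\|^2e+\sum_k\psi_k(x).$$
Then $F(0)=a$ and $F(t_ku)=a+t_kAu+\gamma_ky_k$. Moreover, $y_k\to y$ weakly and $\operatorname{dist}(y_k,y-m+M)\to0$. Thus $y$ belongs to both second-order derivatives, once we know that $F'(0)=A$.

*Differentiability.* On $B_k$, the second factor of $\psi_k$ has norm $O(t_k^2)$ and Lipschitz constant $O(t_k)$. The function $\psi_k$ vanishes on the boundary of $B_k$ and outside it. It is therefore Lipschitz on $X$, with a constant $L_k=O(\gamma_k/\rho_k+t_k)$.

At most one $\psi_k$ is nonzero at any point. Consequently, the Lipschitz constant of $F-A$ on $B(0,s)$ is at most
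$$2L\|e\|s+2\sup\{L_k:\ 3t_k\|u\|\le4s\}.$$
This is finite and tends to $0$ as $s\downarrow0$. So $F$ is strictly differentiable at $0$, with derivative $A$.

In case (b) the bound is $O(s)$. Then $|F^\ell(x;h)(\xi)-\langle\xi,Ah\rangle|=O(\|x\|)$ uniformly in unit vectors $h,\xi$, and $F$ is ℓ-stable at $0$.

*Efficiency.* If $x\neq0$ lies in no $B_k$, then $\langle\lambda,F(x)\rangle=L\|x\|^2>0$. If $x\in B_k$, then $\|x\|^2\langle\mu_k,e\rangle\ge\gamma_k\|u\|^2/2$, and (11) gives
$$\frac{\langle\mu_k,F(x)\rangle}{\gamma_k}\ge b_k-\varepsilon_k+\varphi_k(x)\langle\mu_k,y_k\rangle+(1-\varphi_k(x))\frac{L\|u\|^2}{2}>0.$$
As $\lambda,\mu_k\in P^*$, in both cases $F(x)\notin-P$. □

Suppose that both cones have interior points, or that $X$ is complete. For $u\ne0$ and weakly compact $M$, Theorems 3.2 and 4.2 together show that the following are equivalent for $y\in W$:

- inequality (6) holds for some $\lambda\in\Lambda$;
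- $y\in D_2^MF(x_0;u)$ for some problem with data $(a,A)$ for which $x_0$ is locally efficient.

If $W$ is reflexive, this covers every nonempty bounded weakly closed $M$, and in particular all closed balls. For sets $M$ that are not weakly compact we claim only the necessity of (6).

We next determine when the correction can be omitted. The relevant property is of Dunford–Pettis type.

**(DP)** $\langle\mu_k,v_k\rangle\to0$ for every approximate multiplier sequence $(\mu_k)$ and every weakly null sequence $(v_k)$ in $W$.

**Theorem 4.3.** Let $u\ne0$ be radial.

(i) Suppose that (DP) holds. For every problem with data $(a,A)$ satisfying (A) or (B), and every $y\in D_2^wF(x_0;u)$, there is $\lambda\in\Lambda$ with $\langle\lambda,y\rangle\ge0$.

(ii) Suppose that (DP) fails. Then *every* $y\in W$ belongs to $D_2^wF(x_0;u)$ for some locally Lipschitz problem with data $(a,A)$ that is ℓ-stable at $x_0$ and has $x_0$ as an efficient point.

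(iii) If $W$ is a Banach space containing no isomorphic copy of $\ell_1$, then (DP) holds if and only if every approximate multiplier sequence has a norm convergent subsequence.

*Proof.* (i) By Theorem 3.2 it suffices to show that $r_M(\lambda)=0$ for $\lambda\in\Lambda$ and weakly compact $M$. Apply Lemma 4.1(b) and pass to a subsequence with $m_k\to m$ weakly. By (DP) and (9),
$$\langle\mu_k-\lambda,m_k\rangle=\langle\mu_k,m_k-m\rangle-\langle\lambda,m_k-m\rangle+\langle\mu_k-\lambda,m\rangle\to0.$$
Hence $r_M(\lambda)=0$.

(ii) Passing to subsequences and changing signs, we find an approximate multiplier sequence $(\mu_k)$ and a weakly null sequence $(v_k)$ with $\langle\mu_k,v_k\rangle\ge\delta>0$. By (4), $(\mu_k)$ has a weak$^*$ cluster point $\lambda\in\Lambda$.

The set $M=\{0,v_1,v_2,\dots\}$ is weakly compact. Each $V(\lambda;G,\varepsilon)$ contains $\mu_k$ for infinitely many $k$, and $\langle\lambda,v_k\rangle\to0$. Therefore $r_M(\lambda)\ge\delta$. Given $y$, choose $\nu>0$ with $\langle\lambda,y\rangle+\nu\delta\ge0$ and apply Theorem 4.2 to $\nu M$.

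(iii) The subsequence property clearly implies (DP). Conversely, assume (DP) and let $(\mu_k)$ be an approximate multiplier sequence. Every weakly null sequence $(v_n)$ tends to zero uniformly on $\{\mu_k:k\in\mathbb N\}$. Otherwise $|\langle\mu_{k_j},v_{n_j}\rangle|\ge\delta>0$ with $n_j\to\infty$, which forces $k_j\to\infty$ and contradicts (DP).

Emmanuele's theorem [4] states that if a Banach space contains no copy of $\ell_1$, then a bounded subset of its dual on which all weakly null sequences converge uniformly is relatively norm compact. This completes the proof. □

For cones with interior points, a vector $y\in-\operatorname{int}P$ satisfies $\langle\lambda,y\rangle<0$ for all nonzero $\lambda\in P^*$. Thus, in the setting of Theorem 1.1 and for any of its nonzero directions, weak limits may replace norm limits for all problems with data $(a,A)$ if and only if (DP) holds.

## 5. COMPARISON OF THEOREMS

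**Remark 5.1.** Corollary 3.3 contains Theorem 1.1. For $M=\{0\}$, inequality (7) is a rule with the usual curvature term, of the kind found in [6, 9, 13], and we do not regard that case as the contribution of this paper. The contribution is the rule (6) for nonconvergent quotients, its converse, and Theorem 4.3. In comparison with [5], the multipliers are exact and no rate is assumed in the strict differentiability.

**Remark 5.2.** Property (DP) holds, for instance, if $\dim Y<\infty$ and one of the following is true.

- $X,Z$ are complete and $g'(x_0)$ is surjective. Its adjoint is then bounded below, so approximate multiplier sequences have norm convergent subsequences.
- $K$ is the cone of nonnegative functions in $H^1(0,1)$. Here $|\langle k^*,z\rangle|\le\langle k^*,1\rangle\|z\|_\infty$ for $k^*\in K^*$, and weakly null sequences converge uniformly.

**Remark 5.3.** Strict differentiability cannot be weakened to Fréchet differentiability in Corollary 3.3, even for Lipschitz data. On $\mathbb R^2$ take $C=K=[0,\infty)$ and
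$$f(x)=x_2,\qquad g(x)=-x_2-\min\{x_1^2,\max\{x_2,0\}\}.$$
Feasible points have $x_2\ge0$, so $0$ is a minimizer. The set $\Lambda$ consists of the positive multiples of $(1,1)$. For $u=(1,0)$ and $u_k=(1,t_k)$, however, the quotients (2) equal $(2,-4)$.

We finish by computing the correction for a circular cone, the type of cone used in the example of [3].

**Example 5.4.** Let $H$ be an infinite-dimensional Hilbert space, and let
$$Y=\mathbb R,\quad C=[0,\infty),\quad Z=\mathbb R\times H,\quad K=\{(s,h):s\ge\|h\|\}.$$
Suppose that the $H$-component of $A$ has finite rank. For $M=\{0\}\times\{0\}\times\nu B_H$ and $\lambda=(c^*,\tau,\zeta)\in\Lambda$ we have

$$r_M(\lambda)=\nu\sqrt{\tau^2-\|\zeta\|^2}. \tag{12}$$

Indeed, every $(c',\tau',\zeta')\in P^*$ satisfies
$$\|\zeta'-\zeta\|^2\le\tau'^2-2\langle\zeta',\zeta\rangle+\|\zeta\|^2,$$
and the right-hand side is weak$^*$ continuous. This gives the upper bound. For the lower bound use the multipliers $(c^*,\tau,\zeta+\sqrt{\tau^2-\|\zeta\|^2}\,h_n)$, where $(h_n)$ is orthonormal and orthogonal to $\zeta$ and to the range of the $H$-component of $A$.

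Now let $H=L^2([0,1];\mathbb C)$, regarded as a real space, and let $\phi(s)$ be the function $\theta\mapsto e^{is\theta}$. Then $\|\phi(s)\|=1$, $\|\phi'(s)\|=1/\sqrt3$, and $\phi(s)\to0$ weakly as $s\to\infty$. For $\beta>0$ and $x\in\mathbb R^2$ put
$$f(x)=x_2-\beta x_1^2,\qquad g(x)=\big(-x_2,\ x_1^2\,\phi(|x_1|^{-1/2})\big),$$
the last entry being $0$ when $x_1=0$. The constraint means $x_2\ge x_1^2$, so $0$ is a local minimizer exactly when $\beta\le1$. The data are of class $C^1$. They are not ℓ-stable at $0$, because $\|g'(x)-g'(0)\|$ is of exact order $|x_1|^{1/2}$.

Here $\Lambda=\{(\tau,\tau,\zeta):\tau>0,\ \|\zeta\|\le\tau\}$, and the radial directions are $u=(u_1,0)$. If $u_1\ne0$, the $H$-components of the quotients (2) are weakly null, with norms tending to $2u_1^2$. Hence $D_2F(0;u)=\emptyset$. Also $D_2F(0;0)$ lies in the range of $A$. So the rule based on norm limits is satisfied for every $\beta$.

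For $u_k=u=(1,0)$ the quotients converge weakly to $y=(-2\beta,0,0)$, and $y\in D_2^MF(0;u)$ with $\nu=2$. The uncorrected inequality $\langle\lambda,y\rangle\ge0$ fails for every $\lambda\in\Lambda$, even when $0$ is a minimizer. By (12), Theorem 3.2 requires instead that
$$-2\beta\tau+2\sqrt{\tau^2-\|\zeta\|^2}\ge0\quad\text{for some }(\tau,\tau,\zeta)\in\Lambda.$$
This holds if and only if $\beta\le1$, which is the exact threshold for minimality.

If $|x_1|^{-1/2}$ is replaced by $\ln(1/|x_1|)$, the data become $C^{1,1}$ and the computations of the feasible set and the quotients are unchanged. Theorem 1.1 then applies but excludes no value of $\beta$, whereas Theorem 3.2 excludes all $\beta>1$.
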